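# The Smallest Exact Penalty for Maximum-Edge Bicliques in Random Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum-edge biclique problem has a continuous formulation that charges a penalty $\gamma$ for forbidden pairs of vertices. Emine and Ghaddar proved that it is exact for $\gamma\ge\frac12(1+\sqrt g)$, where $g$ is the optimal value, and left open how the smallest exact penalty $\gamma^*$ behaves on large graphs. We answer this question for random graphs with $m$ vertices on each side, in which each pair is forbidden independently with probability $p$. For fixed $p$, the penalty $\gamma^*$ converges in probability to a constant, which we characterize by a moment inequality. This constant is $1/(2p)$ if $p\ge\frac12$. It is strictly larger, but at most $1/p$, if $p<\frac12$. If $p\to0$ and $mp\to\infty$, then $p\gamma^*$ converges in probability to $0.5763\ldots$ In both regimes the known threshold can thus be lowered by a factor of order $\sqrt{mp}$ and no further. For fixed $p$, its guarantee on local maximizers has a different threshold, asymptotic to $\log_{1/(1-p)}m$. For fixed $p<\frac12$, with high probability no exact penalty leads the local ascent from a vertex start or a random start to an optimal solution.

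## 1 Introduction

The maximum-edge biclique problem is to find a largest all-ones submatrix of a binary matrix, which is NP-hard [6]. Like Emine and Ghaddar [2], we state it in the bipartite complement. Let $G$ be a bipartite graph with sides $V_1,V_2$ and biadjacency matrix $U$. Sets $A\subseteq V_1$ and $B\subseteq V_2$ form a *biindependent pair* when $G$ has no edge between them, and $g$ denotes the largest product $|A||B|$ of such a pair. A *maximum pair* attains $g$, and a *maximal pair* is one that cannot be enlarged.

Gillis and Glineur [3, 4] replace this problem by the program
$$
\max\left\{y^T(J-2\gamma U)z:\ y,z\ge0,\ \|y\|=\|z\|=1\right\},\tag{1}
$$
where $J$ is the all-ones matrix. Assume that $g\ge1$. The maximum is then at least $\sqrt g$, and the penalty $\gamma$ is *exact* when equality holds. We write $\gamma^*$ for the smallest exact penalty.

Emine and Ghaddar [2] prove that every $\gamma\ge\gamma_g:=\frac12(1+\sqrt g)$ is exact, and that each local maximizer with positive value is then uniform on a maximal pair. They also give graphs with one edge on which $\gamma^*=\gamma_g-\frac12$, so that their threshold is nearly optimal in the worst case. Their experiments concern random graphs, and they leave open both the behavior of $\gamma^*$ beyond eleven vertices and the choice of the penalty for a local ascent. We ask how far their results can be improved on the random graph $G(m,p)$, which has $m$ vertices on each side and independent edges of probability $p$.

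Our main result is that $\gamma^*$ is asymptotically determined by the density, with a change of behavior at $p=\frac12$. For fixed $p$, the quantity $2p\gamma^*$ converges in probability to a constant $\tau^*(p)$. This constant equals $1$ for $p\ge\frac12$ and lies in $(1,2]$ for $p<\frac12$. If $p\to0$ and $mp\to\infty$, the limit of $2p\gamma^*$ is
$$
\kappa:=\max_{\mu\ge1}\left(\mu-\sqrt{e^{\mu-1}-\mu}\right)=1.1527\ldots
$$
In both regimes $\gamma_g$ has order $\sqrt{m/p}$.

The value $1/(2p)$ is the penalty at which the entries of $J-2\gamma U$ have mean zero. Below it, constant vectors beat every biindependent pair. At this penalty, spread vectors still profit from the variance of the entries, and the profit beats the maximum pairs when $p<\frac12$. In the sparse limit, the last competitor is a set of about $1.96/p$ vertices, together with the vertices that have at most one neighbor in it. Exactness cannot be read off from asymptotic estimates alone, since a single vertex can destroy it. We obtain it by comparing the program at two penalties, which bounds the support of a maximizer.

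We prove the following results, each with probability tending to one.

1. The asymptotic value of $\gamma^*$, with matching lower and upper bounds, for fixed $p$ (Theorem 5.4) and for $p\to0$ with $mp\to\infty$ (Theorem 5.5).
2. For $p=c/m$ with fixed $0<c\le\frac13$, the threshold $\gamma_g$ exceeds $\gamma^*$ by at most $\frac12$ (Proposition 5.6).
3. For fixed $p$, the guarantee on local maximizers holds from $(1+o(1))\log_{1/(1-p)}m$ on, and the leading constant cannot be lowered (Theorem 6.1).
4. For fixed $p<\frac12$ and every exact penalty, the local ascent of [2] misses the optimum by a constant factor from all vertex starts and from polynomially many random starts (Theorem 6.2).

**Relation to earlier work.** We know of no earlier asymptotic result on $\gamma^*$ for random graphs. Dawande et al. [1] showed that maximum-edge bicliques of random bipartite graphs are much larger than balanced ones. Sun and Nobel [9] determined the size of the largest balanced ones, which is the scale that appears in Theorem 6.1. The properties of local maximizers in Section 2 are due to Gillis and Glineur [3], and the sampling in Section 5.1 is Maurey's empirical method [8]. Lemma 4.2 is close to a theorem of Pinelis [7], which compares general nonnegative sums with Poisson variables but treats cubes of positive parts, whereas we need squares.

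**Paper outline.** Section 2 collects notation and known facts. Section 3 has two lemmas that hold for every graph, and Section 4 studies the limit problem. Section 5 determines $\gamma^*$, Section 6 treats local maximizers and the ascent, and Section 7 lists what remains open.

## 2 Preliminaries

**Graphs and vectors.** We write $N(v)$ for the neighborhood of $v$, and $x(A)=\sum_{i\in A}x_i$. The vector $e_A$ is the nonnegative unit vector that is uniform on $A$. The vector $u_A$ is the uniform probability vector on $A$, written $u_k$ when only $k=|A|$ matters. The *effective size* of a nonzero vector $y\ge0$ is
$$\nu(y):=\|y\|_1^2/\|y\|^2 .$$
It lies between $1$ and the size of the support of $y$.

**The program.** We put $t=2\gamma$ and $H_t=J-tU$, write $\sigma_t$ for the value of (1), and call $t$ exact when $\gamma$ is. The function $\sigma_t$ is continuous and nonincreasing. A feasible point with no edge between its supports has value at most $\sqrt g$ [2, Section 3.2]. For a probability vector $\pi$ on $V_1$, let
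$$F_t(\pi):=\|(H_t^T\pi)_+\|^2=\sum_{j\in V_2}\bigl(1-t\,\pi(N(j))\bigr)_+^2 .$$
Optimizing over $z$ gives
$$
\sigma_t^2\ge\nu(\pi)F_t(\pi),\tag{2}
$$
with equality when $\pi=y/\|y\|_1$ for a maximizer $(y,z)$. The same holds with the sides exchanged.

**Local maximizers.** Let $(y,z)$ be a local maximizer with value $\sigma>0$ and supports $S$ and $R$. The first-order conditions are $\sigma y=(H_tz)_+$ and $\sigma z=(H_t^Ty)_+$. We rescale them by putting
$$x=\sigma y/\|z\|_1,\qquad w=\sigma z/\|y\|_1,\qquad a=\|x\|_1,\qquad b=\|w\|_1 .$$
Then
$$
ab=\sigma^2,\qquad x_i=\Bigl(1-\tfrac tb\,w(N(i))\Bigr)_+,\qquad w_j=\Bigl(1-\tfrac ta\,x(N(j))\Bigr)_+ .\tag{3}
$$
In particular, the entries of $x$ and $w$ lie in $[0,1]$.

Moreover, $\sigma$ is the spectral norm of the submatrix of $H_t$ on $S\times R$. Indeed, $y$ and $z$ restrict to singular vectors of this submatrix. If $y',z'$ were unit singular vectors for some $\sigma'>\sigma$, then $(y\cos\theta+y'\sin\theta,\ z\cos\theta+z'\sin\theta)$ would be feasible for small $\theta$, with value $\sigma\cos^2\theta+\sigma'\sin^2\theta$.

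**Probability.** An event holds *with high probability* (whp) if its probability tends to one as $m\to\infty$. Throughout, $q=1-p$ and $\ell=\log(1/q)$.

We use two inequalities of Hoeffding [5]. A sum of $n$ independent variables with values in $[0,1]$ exceeds its mean by $\delta$ with probability at most $e^{-2\delta^2/n}$, and likewise from below. For $0<\beta<p$,
$$
\mathbb P\bigl(\mathrm{Bin}(n,p)\le\beta n\bigr)\le e^{-nD(\beta)},\qquad D(\beta):=\beta\log\frac\beta p+(1-\beta)\log\frac{1-\beta}q .\tag{4}
$$
Note that $D(\beta)\to\ell$ as $\beta\to0$.

We also use two inequalities from [7]. Independent nonnegative variables $X_i$ satisfy [7, (1.3)]
$$
\mathbb P\Bigl(\sum X_i\le\sum\mathbb EX_i-\delta\Bigr)\le\exp\Bigl(-\delta^2\Big/\Bigl(2\sum\mathbb EX_i^2\Bigr)\Bigr).\tag{5}
$$
If $P_\mu$ is Poisson with mean $\mu$, $Z$ is standard normal and $c$ is real, then [7, Theorem 2.4]
$$
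\mathbb E(c-P_\mu)_+^2\le\mathbb E(c-\mu-\sqrt\mu\,Z)_+^2 .\tag{6}
$$

## 3 From Approximate to Exact Penalties

The two lemmas of this section hold for every bipartite graph with $g\ge1$. The first shows that one small support already forces biindependence.

**Lemma 3.1.** *Let $(y,z)$ be a local maximizer with positive value and supports $S,R$. If $\min(|S|,|R|)<t$, then no edge joins $S$ and $R$. In particular, $t$ is exact if some global maximizer has a support of size less than $t$.*

*Proof.* Suppose that $|S|<t$ and that an edge joins $S$ and $R$. Its end $i\in S$ has $x_i<1$, and thus $a<|S|$. Let $B$ be the set of vertices of $R$ with no neighbor in $S$. By (3), $w(N(i))=b(1-x_i)/t$ for every $i\in S$. Hence
$$
|B|\ge w(B)\ge b-\sum_{i\in S}w(N(i))=b\Bigl(1-\frac{|S|-a}t\Bigr)>\frac{ab}{|S|}=\frac{\sigma^2}{|S|}.
$$
The submatrix of $H_t$ on $S\times R$ therefore contains an all-ones block of norm $\sqrt{|S||B|}>\sigma$, a contradiction. ∎

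Probabilistic estimates control the effective size of a maximizer, but its support might contain many more vertices of tiny weight. Each such vertex would gain weight under a smaller penalty, and this limits their number.

**Lemma 3.2.** *Let $0\le s<t$, and let $(y,z)$ be a global maximizer for $t$, with supports $S,R$. Then*
$$
|S|\le\nu(y)\left(1+\frac{\sigma_s^2/\sigma_t^2-1}{(1-s/t)^2}\right),
$$
*and the same holds for $R$ and $z$.*

*Proof.* Put $\eta=1-s/t$. For $i\in S$, (3) gives
$$(H_sz)_i/\|z\|_1=\eta+(1-\eta)x_i .$$
Since $x_i\ge x_i^2$, the square of this number is at least $\eta^2+(1-\eta^2)x_i^2$. As $\sigma_s\ge\|(H_sz)_+\|$ and $\sigma_t=\|z\|_1\|x\|$, we obtain
$$
\frac{\sigma_s^2}{\sigma_t^2}\ge\eta^2\frac{|S|}{\|x\|^2}+1-\eta^2 .
$$
Finally, $\|x\|^2\le\|x\|_1$ implies $\|x\|^2\le\nu(x)=\nu(y)$. ∎

## 4 The Limit Problem

### 4.1 A Moment Inequality

A fixed set of $k$ vertices of $G(m,p)$ has about $q^km$ common non-neighbors. This suggests that $g$ is close to $\lambda m$, where
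$$\lambda:=\max_{k\in\{1,2,\dots\}}kq^k .$$
The function $vq^v$ is log-concave on $(0,\infty)$ and has maximum $1/(e\ell)$. It takes the same value $q^{1/p}/p$ at $1/p-1$ and at $1/p$. Hence $\lambda$ is attained at $k=\lfloor1/p\rfloor$, and
$$
re^{-r}\le\ell\lambda\le1/e,\qquad\text{where } r:=\ell/p>1 .\tag{7}
$$
In particular, $p\lambda\to1/e$ as $p\to0$.

Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $p$. For a finitely supported probability vector $\pi$, put
$$f_\tau(\pi):=\mathbb E\Bigl(1-\frac\tau p\sum_i\pi_i\xi_i\Bigr)_+^2 .$$
This is nonincreasing in $\tau$. In $G(m,p)$ it is the mean of each of the $m$ independent terms of $F_{\tau/p}(\pi)$. In view of (2), we define
$$
\tau^*(p):=\inf\{\tau\ge0:\ \nu(\pi)f_\tau(\pi)\le\lambda\ \text{ for all }\pi\}.
$$
The condition says that $\mathbb E\bigl(\sum_iy_i(1-\tau\xi_i/p)\bigr)_+^2\le\lambda\|y\|^2$ for all $y\ge0$, in every dimension. Theorem 5.4 will show that $\tau^*(p)$ is finite.

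**Proposition 4.1.** *We have $\tau^*(p)=1$ for $p\ge\frac12$, and $\tau^*(p)>1$ for $p<\frac12$.*

*Proof.* If $\tau<1$, Jensen's inequality gives $kf_\tau(u_k)\ge k(1-\tau)^2\to\infty$. Thus $\tau^*(p)\ge1$.

Let $p\ge\frac12$, so that $\lambda=q$. Let $\zeta_i$ be independent variables that take the values $1,-1,0$ with probabilities $q,q,1-2q$. The conditional expectation of $\zeta_i$ given the indicator of $\{\zeta_i=1\}$ has the law of $1-\xi_i/p$. By Jensen's inequality and symmetry,
$$
f_1(\pi)\le\mathbb E\Bigl(\sum_i\pi_i\zeta_i\Bigr)_+^2=\tfrac12\cdot2q\|\pi\|^2=\lambda/\nu(\pi).
$$

Let $p<\frac12$. The variables $1-\xi_i/p$ have mean zero and variance $q/p$, and the central limit theorem gives $\liminf_k kf_1(u_k)\ge q/(2p)$. On the other hand, $kpq^{k-1}<\frac12$ for every $k$. This is clear for $k=1$. For $k\ge2$ we have $kpq^{k-1}\le(1-1/k)^{k-1}\le\frac12$, with equality throughout only if $k=2$ and $p=\frac12$. Hence $\lambda<q/(2p)$, and some $k$ satisfies $kf_1(u_k)>\lambda$. By continuity, $kf_\tau(u_k)>\lambda$ for some $\tau>1$. ∎

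### 4.2 A Poisson Comparison

For small $p$ and uniform $\pi$, the sum in $f_\tau(\pi)$ is nearly a scaled Poisson variable. This leads to the function
$$
Q_\tau(\mu):=\frac1\mu\,\mathbb E(\mu-\tau P_\mu)_+^2=e^{-\mu}\Bigl(\mu+\sum_{j\ge1}\frac{\mu^{j-1}}{j!}(\mu-j\tau)_+^2\Bigr).\tag{8}
$$
It gives an upper bound for all $p$ and all $\pi$.

**Lemma 4.2.** *Every probability vector $\pi$, with $\nu=\nu(\pi)$, satisfies $\ell\nu f_\tau(\pi)\le Q_\tau(\ell\nu)$.*

*Proof.* Let $\phi(v)=(1-\tau v/\ell)_+^2$. This function is convex, and its derivative is concave. Let $X_i$ be independent Poisson variables with mean $\ell$, and realize $\xi_i$ as the indicator of $\{X_i\ge1\}$. Then $\mathbb E(X_i\mid\xi_i)=\ell\xi_i/p$, and Jensen's inequality gives $f_\tau(\pi)\le\mathbb E\phi(\sum_i\pi_iX_i)$.

For $\theta\in[0,1]$, let $T_\theta=\sum_i\pi_iX_i^\theta+Y^\theta/\nu$. Here the variables $X_i^\theta$ and $Y^\theta$ are independent and Poisson, with means $(1-\theta)\ell$ and $\theta\ell\nu$. Define the concave function
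$$\chi(v)=\int_0^1\mathbb E\phi'(T_\theta+\omega v)\,d\omega ,$$
so that $v\chi(v)=\mathbb E\bigl(\phi(T_\theta+v)-\phi(T_\theta)\bigr)$. Differentiating the Poisson laws in their means gives
$$
\frac d{d\theta}\,\mathbb E\phi(T_\theta)=\ell\Bigl(\chi(1/\nu)-\sum_i\pi_i\chi(\pi_i)\Bigr).
$$
This is nonnegative by Jensen's inequality, because $\sum_i\pi_i^2=1/\nu$. Hence $f_\tau(\pi)\le\mathbb E\phi(T_1)=Q_\tau(\ell\nu)/(\ell\nu)$. ∎

The constant $\kappa$ is the smallest $\tau$ for which the first two terms of (8) sum to at most $1/e$ for all $\mu$. The next lemma, proved in Appendix A, shows that the other terms do not change this value.

**Lemma 4.3.**

(i) *We have $Q_\kappa(\mu)\le1/e$ for all $\mu>0$, and $\sup_\mu Q_\tau(\mu)>1/e$ for every $\tau<\kappa$.*

(ii) *We have $1.15<\kappa\le\frac54$. The function $Q_2$ is strictly decreasing on $[1,4]$ and less than $0.31$ on $[4,\infty)$.*

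## 5 The Smallest Exact Penalty

Let $G=G(m,p)$. In Sections 5.1 and 5.2, either $p\in(0,1)$ is fixed, or $p\to0$ and $mp\to\infty$. In both cases $\lambda=\Theta(1/p)$. The parameter $\tau$ is fixed, $t=\tau/p$, and all error terms are uniform in the vectors considered.

### 5.1 Reduction to the Limit Problem

We discretize by sampling. For a probability vector $\pi$ on one side and an integer $1\le L\le m$, let $\pi^{(L)}$ be the empirical distribution of $L$ independent samples from $\pi$. Then
$$\mathbb E\pi^{(L)}=\pi,\qquad\mathbb E\|\pi^{(L)}\|^2\le\|\pi\|^2+1/L .$$
The number of possible empirical distributions is $\binom{m+L-1}L\le e^{h(L)}$, where $h(L):=L\log(2em/L)$ is increasing on $[1,m]$.

**Lemma 5.1.** *Whp, every probability vector $\pi$ on either side satisfies $F_t(\pi)\le m(f_\tau(\pi)+o(1))$.*

*Proof.* Take $L=\lceil\sqrt{m/p}\rceil$. Then $pL\to\infty$, $h(L)\to\infty$ and $h(L)=o(m)$. By Hoeffding's inequality and a union bound, whp every empirical distribution $\tilde\pi$ of $L$ samples satisfies $F_t(\tilde\pi)\le mf_\tau(\tilde\pi)+\sqrt{mh(L)}$. As $F_t$ is convex, every $\pi$ then satisfies
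$$F_t(\pi)\le\mathbb EF_t(\pi^{(L)})\le m\,\mathbb Ef_\tau(\pi^{(L)})+o(m),$$
where the expectations are over the samples.

Given $\xi$, the sum $\sum_i\pi_i^{(L)}\xi_i$ has mean $\sum_i\pi_i\xi_i$ and variance at most $\sum_i\pi_i\xi_i/L$. The derivative of $(1-tv)_+^2$ is Lipschitz with constant $2t^2$. Hence $\mathbb Ef_\tau(\pi^{(L)})\le f_\tau(\pi)+t^2p/L$, and $t^2p/L=\tau^2/(pL)=o(1)$. ∎

In (2), this error is multiplied by $\nu(\pi)$, so we need a side of small effective size. The negative mean of $H_t$ provides one.

**Lemma 5.2.** *For $\tau>1$ and $c>0$ there is a constant $K$ such that, whp, every feasible point with $y^TH_tz\ge c\sqrt{m/p}$ satisfies $\min(\nu(y),\nu(z))\le K/p$.*

*Proof.* Let $\tilde\pi$ and $\tilde\pi'$ be empirical distributions of $L$ and $L'$ samples on the two sides, and let $M=\max(L,L')\le m$. By (5), the inequality
$$
p-\tilde\pi^TU\tilde\pi'\le\sqrt{6p\,h(M)}\;\|\tilde\pi\|\,\|\tilde\pi'\|
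$$
fails with probability at most $e^{-3h(M)}$. It therefore holds whp for all such pairs, since
$$\sum_{M=1}^m2Me^{-h(M)}=\sum_{M=1}^m2M\Bigl(\frac M{2em}\Bigr)^M\to0 .$$

Let $(y,z)$ be feasible, with effective sizes $\nu,\nu'$, and let $\pi=y/\|y\|_1$ and $\pi'=z/\|z\|_1$. Sample from them independently, with $L=\lceil\nu\rceil$ and $L'=\lceil\nu'\rceil$. Averaging the inequality above gives $p-\pi^TU\pi'\le\sqrt{24p\,h(M)/(\nu\nu')}$. Thus
$$
y^TH_tz=\sqrt{\nu\nu'}\,(1-t\pi^TU\pi')\le-(\tau-1)\sqrt{\nu\nu'}+\tau\sqrt{24h(M)/p}.
$$
If the left side is at least $c\sqrt{m/p}$, then $h(M)=\Omega(m)$. This forces $M=\Omega(m)$, and hence $\max(\nu,\nu')=\Omega(m)$. The same display and $h(M)\le m\log(2e)$ give $\nu\nu'=O(m/p)$. Dividing the two estimates proves the claim. ∎

**Proposition 5.3.** *Whp, $g=(1+o(1))\lambda m$, and every maximum pair has a side of size $O(1/p)$. If $\tau>1$, then whp every global maximizer for $t$ has a side whose vector, normalized to a probability vector $\pi$, satisfies*
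$$
\nu(\pi)=O(1/p),\qquad(1-o(1))\lambda m\le\sigma_t^2\le m\,\nu(\pi)f_\tau(\pi)+o(\lambda m).\tag{9}
$$

*Proof.* A fixed set of $k=\lfloor1/p\rfloor$ vertices has $\mathrm{Bin}(m,q^k)$ common non-neighbors, and $q^k\ge p\lambda=\Omega(1)$. Hence whp $g\ge(1-o(1))\lambda m$.

A maximum pair $(A,B)$ gives a feasible point of value $\sqrt g$ for every penalty. By Lemma 5.2 with $\tau=2$, one of its sides, say $A$, has size at most $K/p$. For the parameter $\tau=K$, the quantity $F_t(u_A)$ counts the common non-neighbors of $A$, and $f_\tau(u_A)=q^{|A|}$. Lemma 5.1 then gives $g\le m|A|(q^{|A|}+o(1))\le(1+o(1))\lambda m$.

Finally, (9) follows from $\sigma_t^2\ge g$, Lemma 5.2, the equality case of (2) and Lemma 5.1. ∎

Combining (9) with Lemmas 4.2 and 4.3(i), we get that whp
$$
\sigma_{\kappa/p}^2\le(1+o(1))\frac m{e\ell}.\tag{10}
$$

### 5.2 The Threshold

In both proofs below, the lower bound comes from one test vector. For the upper bound, (9) controls the effective size of a maximizer, Lemma 3.2 turns this into a bound on its support, and Lemma 3.1 gives exactness.

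**Theorem 5.4.** *For fixed $p\in(0,1)$, we have $2p\gamma^*\to\tau^*(p)$ in probability. The limit is $1$ if $p\ge\frac12$, and it lies in $(1,2]$ if $p<\frac12$. The penalty $\gamma=1/p$ is exact whp.*

*Proof.* Let $\tau<\tau^*(p)$, and choose $\pi$ with $\nu(\pi)f_\tau(\pi)>\lambda$. Place it on a fixed set of vertices. By (2), the law of large numbers and Proposition 5.3, whp
$$\sigma_t^2\ge m\bigl(\nu(\pi)f_\tau(\pi)-o(1)\bigr)>g .$$
Thus $t$ is not exact.

Now let $\tau^*(p)<\rho<\tau$, and put $s=\rho/p$. Since $\rho>1$, we may apply (9) to $s$, which gives $\sigma_s^2\le(1+o(1))\lambda m\le(1+o(1))\sigma_t^2$ whp. Take a global maximizer for $t$, and let $\pi$ be as in (9), with support $S$ of size $k$. By Lemma 3.2,
$$\nu(\pi)\le k\le(1+o(1))\nu(\pi).$$
Hence $k$ is bounded, and $\|\pi-u_S\|^2=1/\nu(\pi)-1/k=o(1)$. By (9) and the continuity of $f_\tau$, we get $kf_\tau(u_k)\ge\lambda-o(1)$.

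On the other hand, every integer $k>s$ satisfies
$$kf_\tau(u_k)<kf_\rho(u_k)\le\lambda .$$
The first inequality is strict because of the event that exactly one of $\xi_1,\dots,\xi_k$ equals $1$. Only finitely many values of $k$ can occur, so $k\le s<t$ for large $m$. By Lemma 3.1, $t$ is exact.

In view of Proposition 4.1, it remains to show that $t=2/p$ is exact whp when $p<\frac12$. The first paragraph then gives $\tau^*(p)\le2$. In this range $1<r<2\log2$, so that
$$Q_2(r)=re^{-r}>\tfrac12\log2>0.34 .$$
Let $\pi$ be as in (9) for $\tau=2$, with support $S$. By (7), (9) and Lemma 4.2, $Q_2(\ell\nu(\pi))\ge Q_2(r)-o(1)$. Lemma 4.3(ii) then forces $\ell\nu(\pi)\le r+o(1)$, that is, $\nu(\pi)\le1/p+o(1)$.

Take $s=\kappa/p$. Then $1-s/t\ge\frac38$, and by (7), (9) and (10),
$$\frac{\sigma_s^2}{\sigma_t^2}\le\frac2{e\log2}+o(1)<1.07 .$$
Lemma 3.2 gives $|S|\le(1+0.07\cdot\frac{64}9)\,\nu(\pi)<\frac32\nu(\pi)<t$, and Lemma 3.1 applies. ∎

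As $p\to0$, the Poisson comparison becomes tight and the limit is explicit.

**Theorem 5.5.** *If $p\to0$ and $mp\to\infty$, then $2p\gamma^*\to\kappa$ in probability.*

*Proof.* By (7) and Proposition 5.3, whp $g=(1+o(1))m/(ep)$.

Let $\tau<\kappa$. By Lemma 4.3(i), some $\mu$ has $Q_\tau(\mu)>1/e$. Take a fixed set $A$ of $k=\lceil\mu/p\rceil$ vertices. Since $\mathrm{Bin}(k,p)$ converges in law to $P_\mu$, we have $pkf_\tau(u_k)\to Q_\tau(\mu)$. By (2) and Hoeffding's inequality, whp
$$\sigma_t^2\ge kF_t(u_A)\ge(Q_\tau(\mu)-o(1))\,m/p>g .$$

Let $\tau>\kappa$, and put $s=\kappa/p$. By (10), whp $\sigma_s^2\le(1+o(1))\sigma_t^2$. Let $\pi$ be as in (9), with support $S$, and put $\mu=\ell\nu(\pi)$. Then $\mu$ is bounded, and $Q_\tau(\mu)\ge1/e-o(1)$ by (9) and Lemma 4.2. For every $v>\kappa$, the term $j=1$ of (8) shows that $Q_\tau(v)<Q_\kappa(v)\le1/e$. By continuity and compactness, $\mu\le\kappa+o(1)$. Lemma 3.2 now gives
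$$|S|\le(1+o(1))\,\nu(\pi)\le(\kappa+o(1))/p<t ,$$
and $t$ is exact by Lemma 3.1. ∎

Letting $p$ tend to zero slowly enough, the two theorems also show that $\tau^*(p)\to\kappa$ as $p\to0$. Together with Proposition 5.3, they give $\gamma_g/\gamma^*=\Theta(\sqrt{mp})$ whp in both regimes.

### 5.3 Bounded Average Degree

Theorem 5.5 needs the assumption $mp\to\infty$. In very sparse graphs, the isolated edges reproduce the one-edge example of [2, Section 3.4].

**Proposition 5.6.** *Let $p=c/m$ with fixed $0<c\le\frac13$. Whp, $\gamma_g-\frac12\le\gamma^*\le\gamma_g$.*

*Proof.* The upper bound is the theorem of [2]. By Chebyshev's inequality, whp each side has $(e^{-c}+o(1))m$ isolated vertices, and there are $(ce^{-2c}+o(1))m$ isolated edges. The other vertices make up a fraction $1-e^{-c}-ce^{-2c}+o(1)$ of each side. Since $1-e^{-c}<c<2ce^{-2c}$, their number on each side is smaller than the number of isolated edges by $\Omega(m)$.

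Delete the isolated edges with their ends, and take a largest stable set of what remains. It contains all isolated vertices. The difference between the sizes of its two sides is therefore smaller than the number of isolated edges by $\Omega(m)$. We can thus add one end of each isolated edge, using both sides, to obtain a largest stable set $A\cup B$ of $G$ with $\bigl||A|-|B|\bigr|\le1$. The pair $(A,B)$ is maximum, because it has the largest sum of sizes and is as balanced as possible.

Say $|B|\ge|A|$. Some vertex outside $A$ has exactly one neighbor in $B$. For $t<|B|$ this gives
$$\sigma_t^2\ge\|(H_te_B)_+\|^2\ge|A||B|+(|B|-t)^2/|B|>g .$$
Hence $2\gamma^*\ge|B|\ge\sqrt g$. ∎

## 6 Local Maximizers and Local Ascent

In this section $G=G(m,p)$ with $p$ fixed.

### 6.1 Local Maximizers

The threshold $\gamma_g$ guarantees both exactness and the absence of spurious local maximizers. On random graphs the two properties separate. The second is governed by the balanced biindependent pairs, whose sides have size up to about $2\log m/\ell$.

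**Theorem 6.1.** *Fix $p\in(0,1)$. There is a constant $C$ such that, for every $\varepsilon\in(0,\frac14)$, the following hold whp.*

(i) *For all $\gamma\ge(1+\varepsilon)\log m/\ell$, every local maximizer of (1) with positive value is $(e_A,e_B)$ for a maximal pair $(A,B)$.*

(ii) *For all $\gamma$ with $C\le\gamma\le(1-\varepsilon)\log m/\ell$, some local maximizer with positive value has an edge between its supports.*

*Proof.* (i) Let $k=\lceil(2+\varepsilon)\log m/\ell\rceil$, and choose $\beta\in(0,p)$ with $(2+\varepsilon)D(\beta)>2\ell$. By (4), the expected number of induced subgraphs with $k$ vertices on each side and at most $\beta k^2$ edges is at most $m^{2k}e^{-k^2D(\beta)}=o(1)$. Assume that there is none.

Suppose that a local maximizer with value $\sigma>0$ has an edge between $S$ and $R$. The submatrix of $H_t$ on $S\times R$ has an entry $1-t$, so $\sigma\ge t-1$. By symmetry we may assume that $a\ge b$, and then $a\ge t-1$. Lemma 3.1 gives $|R|\ge t\ge k$, so we can choose $B\subseteq R$ of size $k$. By (3), $x(N(j))<a/t$ for all $j\in R$, and thus
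$$\sum_ix_i\,|N(i)\cap B|<ka/t\le a .$$
The vertices with more than $\beta k$ neighbors in $B$ therefore have total $x$-weight at most $a/(\beta k)$. Since $x_i\le1$, the other vertices of $V_1$ number at least $(t-1)(1-1/(\beta k))$, which exceeds $k$ for large $m$. Any $k$ of them form with $B$ an excluded subgraph, a contradiction.

Hence $(S,R)$ is biindependent. By (3), $x$ and $w$ equal $1$ on $S$ and $R$. They also equal $1$ at any vertex that could be added to the pair, so the pair is maximal.

(ii) Choose $\beta\in(0,p)$ with $D(\beta)\ge\frac34\ell$, and put $C=1/\beta$ and $k=\lfloor(2-\varepsilon)\log m/\ell\rfloor$. For large $m$, the stated penalties satisfy $2/\beta\le t<k$. Call $(A,B)$ a *near-pair* if $|A|=|B|=k$ and exactly one edge joins $A$ and $B$. Let $Y$ be the number of near-pairs.

We use the standard second moment argument for cliques. A given choice of $(A,B)$ is a near-pair with probability $k^2pq^{k^2-1}$. Once $k^2p\ge q$, conditioning on another near-pair that shares $i$ and $j$ vertices with it multiplies this probability by at most $q^{-ij}$. The two events are independent if $ij=0$. The fraction of $k$-sets that meet a given $k$-set in $i$ vertices is at most $(k^2/m)^i$. Since $ij\le k(i+j)/2$ and $q^{-k/2}\le m^{1-\varepsilon/2}$,
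$$
\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\sum_{i,j\ge1}\bigl(k^2m^{-\varepsilon/2}\bigr)^{i+j}=o(1).
$$
Thus $Y\ge\frac12\mathbb EY$ whp.

Given that $(A,B)$ is a near-pair, the probability that some vertex outside $A\cup B$ has at most $\beta k$ neighbors in $A\cup B$ is at most $2me^{-kD(\beta)}=o(1)$. By Markov's inequality, whp some near-pair $(A,B)$ has no such vertex. Fix it.

Let $(y,z)$ be a global maximizer for the subgraph induced by $A\cup B$, extended by zeros, and let $\sigma$ be its value. The optimal product in this subgraph is $k(k-1)$. Testing with $e_B$ gives $\sigma^2\ge k(k-1)+(k-t)^2/k$. Hence an edge joins the supports of $y$ and $z$.

By (3) in the subgraph, $w_j=1$ for all but one $j\in B$, and $b\le k$. Every $i\in V_1\setminus A$ therefore has
$$t\,w(N(i))>t(\beta k-1)\ge t\beta k/2\ge b ,$$
that is, $(H_tz)_i<0$. Likewise $(H_t^Ty)_j<0$ for $j\in V_2\setminus B$. These strict inequalities persist nearby. For a feasible $(y',z')$ close to $(y,z)$, setting to zero the entries of $y'$ outside $A$, and then those of $z'$ outside $B$, cannot decrease $y'^TH_tz'$. The resulting value is at most $\sigma$, so $(y,z)$ is a local maximizer for $G$. ∎

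### 6.2 Local Ascent

The ascent of [2, Section 6.2] alternates between the two sides. It replaces $y$ by the normalized vector $(H_tz)_+$. If that vector is zero, it takes $y=e_i$ for a largest entry $i$ of $H_tz$. It updates $z$ symmetrically. A *vertex start* is the unit vector of one vertex, and a *random start* has independent entries that are uniform in $[0,1]$.

On the small graphs of [2], this method succeeds more often with $\gamma_g$ than with larger penalties. On large graphs with $p<\frac12$, no exact penalty retains this advantage.

**Theorem 6.2.** *Fix $p\in(0,\frac12)$ and $\varepsilon>0$. Run the ascent from all vertex starts and from $m^{O(1)}$ random starts. Whp, the following hold for all $\gamma$ simultaneously.*

(i) *If $2p\gamma\ge1+\varepsilon$, every run stops at $(e_A,e_B)$ for a biindependent pair with $\min(|A|,|B|)=1$ and $|A||B|=(q/\lambda+o(1))\,g$, where $q/\lambda\le1/(2q)<1$.*

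(ii) *If $2p\gamma\le1-\varepsilon$, the supports of a fixed point of the ascent never form a maximum pair.*

*In particular, whp none of these runs ends at a maximum pair for any exact penalty.*

*Proof.* By Hoeffding's inequality, the following holds whp for all sets $A$ of bounded size in one side and all other vertices $i$ of that side. The set $A$ has $(q^{|A|}+o(1))m$ common non-neighbors, and a fraction $p+o(1)$ of them are adjacent to $i$.

(i) From $y=e_i$, the ascent moves to $z=e_B$, where $B$ is the set of non-neighbors of $i$. Since $tp\ge1+\varepsilon$, the vector $H_te_B$ is positive at $i$ and negative elsewhere. Hence $(e_i,e_B)$ is a fixed point, with $|B|=(q+o(1))m$. Proposition 5.3 and $\lambda\ge2q^2$ give the stated ratio. The same holds on the other side.

Whp every random start $z$ has $\|z\|_1=(\frac12+o(1))m$ and $z(N(i))=(\frac p2+o(1))m$ for all $i$. Then every entry of $H_tz$ is negative, and the first step produces a vertex start.

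(ii) A fixed point whose supports form a maximum pair $(A,B)$ must be $(e_A,e_B)$. By Proposition 5.3 we may assume that $A$ has bounded size, and $B$ is its set of common non-neighbors. Since $tp\le1-\varepsilon$, the vector $H_te_B$ is positive outside $A$, so the point is not fixed.

Finally, $\tau^*(p)>1$. By Theorem 5.4, whp every exact penalty falls under (i) with $\varepsilon=\frac12(\tau^*(p)-1)$. ∎

## 7 Conclusions

On a random graph of fixed density, the threshold of Emine and Ghaddar has order $\sqrt m$. Their guarantee on local maximizers needs only a logarithmic penalty, and exactness needs only a constant one. We determined both thresholds asymptotically. The threshold for exactness was also determined for vanishing density with growing average degree.

For fixed $p<\frac12$, we characterize the limit by a moment inequality but have no closed form for it. A formula in terms of binomial sums would follow if uniform vectors were extremal in that inequality, which we have not proved. The behavior of $\gamma^*$ for $p=c/m$ with fixed $c>\frac13$ is also open. For the local ascent with fixed $p<\frac12$, Theorem 6.2 leaves only the penalties $(1+o(1))/(2p)$. These are not exact, and we do not know whether the ascent can succeed with one of them.

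## Appendix A. The Function $Q_\tau$

This appendix proves Lemma 4.3. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
$$\psi(v):=\mathbb E(Z-v)_+^2=(1+v^2)(1-\Phi(v))-v\varphi(v).$$
This function is decreasing, with $\psi(0.35)<0.277$ and $\psi(1)<0.076$. By (6),
$$
Q_\tau(\mu)\le\tau^2\,\psi\bigl((1-1/\tau)\sqrt\mu\bigr).\tag{11}
$$
Let $\tilde Q_\tau(\mu)=e^{-\mu}\bigl(\mu+(\mu-\tau)_+^2\bigr)$. Then $Q_\tau\ge\tilde Q_\tau$, with equality for $\mu\le2\tau$.

*Proof of (ii).* Taking $\mu=2$ in the definition of $\kappa$ gives $\kappa\ge2-\sqrt{e-2}>1.15$.

Let $\tau\ge\frac54$. The derivative of $\tilde Q_\tau$ has the sign of $1-\mu$ for $\mu\le\tau$. For $\mu=\tau+v$ with $v>0$, it has the sign of $1-\tau+v-v^2\le\frac54-\tau$. Thus $\tilde Q_{5/4}\le\tilde Q_{5/4}(1)=1/e$ on $[1,\infty)$, which gives $\kappa\le\frac54$. It also follows that $Q_2=\tilde Q_2$ is strictly decreasing on $[1,4]$. For $\mu\ge4$, (11) gives $Q_2(\mu)\le4\psi(1)<0.31$. ∎

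*Proof of (i).* By the definition of $\kappa$, we have $\tilde Q_\kappa\le1/e$ everywhere, and $\sup\tilde Q_\tau>1/e$ for $\tau<\kappa$. This proves the second claim, and the first for $\mu\le2.3$. Since $Q_\kappa\le Q_{1.15}$, it remains to show that $Q_{1.15}\le1/e$ on $[2.3,\infty)$.

For $\mu\ge7.3$, (11) gives $Q_{1.15}(\mu)\le1.3225\,\psi(0.35)<0.367<1/e$.

By (8), the function $e^\mu Q_{1.15}(\mu)$ is convex, as each term is a product of nonnegative, nondecreasing convex functions. For $\mu=\theta\mu_1+(1-\theta)\mu_2$ with $\theta\in[0,1]$, Hoeffding's lemma [5] gives
$$\theta e^{\mu_1}+(1-\theta)e^{\mu_2}\le e^{\mu+(\mu_2-\mu_1)^2/8}.$$
On an interval of length $d$, the function $Q_{1.15}$ is therefore at most $e^{d^2/8}$ times the larger of its values at the ends. Table A.1 applies this to eight intervals that cover $[2.3,7.3]$. Each value in its second row is obtained from at most seven nonzero terms of (8), and every entry in its last row is less than $1$. ∎

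**Table A.1.** Upper bounds on $e\,Q_{1.15}$ at the points $\mu$ and on the interval from each point to the next.

| $\mu$ | 2.3 | 2.6 | 3 | 3.5 | 4 | 4.6 | 5.4 | 6.3 | 7.3 |
|---|---|---|---|---|---|---|---|---|---|
| at $\mu$ | 0.988 | 0.974 | 0.969 | 0.948 | 0.932 | 0.911 | 0.886 | 0.854 | 0.823 |
| on the interval | 0.9992 | 0.9937 | 0.9998 | 0.9781 | 0.9749 | 0.9869 | 0.9805 | 0.9678 | |

## References

[1] M. Dawande, P. Keskinocak, J. M. Swaminathan, S. Tayur. On bipartite and multipartite clique problems. *J. Algorithms* 41 (2001), 388–403.

[2] Y. Emine, B. Ghaddar. Exact penalties for maximum-edge bicliques in bipartite graphs. arXiv:2611.07239 (2026).

[3] N. Gillis, F. Glineur. Nonnegative factorization and the maximum edge biclique problem. arXiv:0810.4225 (2008).

[4] N. Gillis, F. Glineur. A continuous characterization of the maximum-edge biclique problem. *J. Global Optim.* 58 (2014), 439–464.

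[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[6] R. Peeters. The maximum edge biclique problem is NP-complete. *Discrete Appl. Math.* 131 (2003), 651–654.

[7] I. Pinelis. Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables. *Electron. J. Probab.* 21 (2016); arXiv:1503.06482.

[8] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V, École Polytechnique.

[9] X. Sun, A. B. Nobel. On the size and recovery of submatrices of ones in a random binary matrix. *J. Mach. Learn. Res.* 9 (2008), 2431–2453.
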